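# A Chebyshev–Halley Method for Convex Minimization with Optimal Deterministic Oracle Complexity for Every Given Smoothness Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract:** For convex functions with a Lipschitz continuous third derivative, the optimal dimension-free rate is $O(k^{-5})$. This rate reflects neither the dimension nor the number of directions in which the third derivative varies. We combine gradient-regularized Chebyshev–Halley steps with a volumetric center to exploit both. Suppose that the third derivative is 1-Lipschitz in the seminorm of a matrix $M\succeq0$ with eigenvalues $\mu_1\ge\dots\ge\mu_n$, and that a bound $R$ on the distance to a minimizer is known. If $M$ is given, $O(k)$ third-order oracle calls yield the error $O(R^4\tau_k^2k^{-5})$, where $\tau_k=\max_j(e^{-k}\mu_1\cdots\mu_j)^{1/j}$. For every $M$, the resulting oracle complexity is optimal among deterministic methods up to an absolute constant. Under the usual Euclidean assumption with constant $L_3$, the error is $O(L_3R^4k^{-5}e^{-2k/n})$. A variant that knows only $R$ and the least constant $L_3$ attains $O((\operatorname{tr}M)^2R^4k^{-7})$ for all admissible $M$ simultaneously. Each step solves a doubly logarithmic number of linear systems. The results are theoretical, and the absolute constants are large.

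**Keywords:** Chebyshev–Halley method; gradient regularization; volumetric barrier; global convergence; oracle complexity

**MSC:** 90C25; 90C60; 49M37; 68Q25

## 1. Introduction

We study the problem

$$\min_{x\in\mathbb R^n}f(x),\tag{1}$$

where $f$ is convex, its third derivative is $L_3$-Lipschitz, and a minimizer lies within a known distance $R$ of the starting point.

Third-order tensor methods solve (1) by minimizing a regularized Taylor polynomial at each iteration [2]. Gradient regularization [3,4] replaces such subproblems by shifted linear systems and attains the rate $O(k^{-3})$ on this class [5]. Xiao, Zhang and Gao [1] applied it to the Chebyshev–Halley iteration, and their main theorem states the rates $O(k^{-3})$ and $O(k^{-5})$. That theorem is our starting point, but we do not use its proof. Its descent estimate requires a shift $\lambda_k\ge1$, whereas its rates are derived for shifts that vanish with the gradient.

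A second line of work uses Monteiro–Svaiter acceleration [6]. Kovalev and Gasnikov [7] and Carmon et al. [8] obtained the error $O(L_3R^4k^{-5})$, which matches the lower bound of [9] when $n$ is at least proportional to $k$. Following Nesterov [10], Dorn [11] recently attained this rate with second-order information, apart from an initialization cost.

Faster rates require information about the dimension or the geometry. Cutting-plane methods [12,13] converge linearly in a fixed dimension, and Bubeck and Lee [14] combined them with first-order schemes. For first-order methods, the transition between acceleration and cutting planes was determined in [15]. Other recent work exploits a mismatch between the norm that measures smoothness and the norm that bounds the solution [16,17]. The closest high-order result is due to Loginov et al. [17], who obtain $\widetilde O(L_3R^4k^{-7})$ on an $\ell_1$ ball of radius $R$. Suppose that smoothness is measured by a known matrix $M$. Rescaling its eigenvector coordinates maps the Euclidean ball into an $\ell_1$ ball of radius $R\sqrt{\operatorname{tr}M}$. Their result then gives $(\operatorname{tr}M)^2R^4k^{-7}$ up to logarithmic factors in $k$ and $n$.

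Here we determine the deterministic complexity for every smoothness matrix $M$ (Assumption 1 below). Let $\mu_1\ge\dots\ge\mu_n$ be its eigenvalues, put $\mu_i=0$ for $i>n$, and define

$$\tau_k=\max_{1\le j\le n}\big(e^{-k}\mu_1\cdots\mu_j\big)^{1/j},\qquad \bar\mu_k=\frac1k\sum_{i\le k}\mu_i.\tag{2}$$

Expressions of the first kind describe the entropy numbers of diagonal operators [19]. We prove three results.

- If $M$ is known, $O(k)$ oracle calls give the error $O(R^4\tau_k^2k^{-5})$ (Theorem 2). Under the smoothness assumption of [1], this is $O(L_3R^4k^{-5}e^{-2k/n})$. For $\mu_i=i^{-\alpha}$ with any $\alpha>0$, it is $O(R^4k^{-5-2\alpha})$ in every dimension.
- If only $L_3$ and $R$ are known, $O(k+\ln_+(L_3/\mu_1^2))$ calls give the error $O(R^4\bar\mu_k^2k^{-5})$ for every admissible $M$ (Theorem 3). This yields the $k^{-7}$ rate without logarithmic factors and without knowledge of $M$.
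- For every $M$, each deterministic method with $k-1$ calls has worst-case error $\Omega(R^4\tau_{6k}^2k^{-5})$ (Theorem 4).

No bound on the Hessian is assumed. Unlike [1], our method keeps an auxiliary sequence and uses a short inner loop.

Several ingredients are borrowed. The control of third derivatives through convexity is due to Nesterov [2,10]. Our center adapts the hybrid barrier of [12,13] and its regret analysis by Jézéquel, Ostrovskii and Gaillard [18]. The doubling and halving of the step scale is modeled on [8], and the metric update is a space dilation in the sense of Shor [21]. The lower bound combines the resisting oracles of [22,23] with smoothing by a product kernel, which is also used in [17].

Section 2 states the assumptions and the method, and Section 3 proves the upper and lower bounds. Section 4 compares the guarantees, and Section 5 concludes.

## 2. Gradient-Regularized Chebyshev–Halley Method with a Volumetric Center

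We write $\|\cdot\|$ for the Euclidean norm and $\|h\|_A=\langle Ah,h\rangle^{1/2}$ for $A\succeq0$. For $A\succ0$, the dual norm is $\|g\|_A^*=\|g\|_{A^{-1}}$. Also, $\ln_+t=\ln\max\{1,t\}$. An oracle call returns $f$ and its first three derivatives at one point. Arithmetic is exact.

**Assumption 1.** The function $f$ is convex and three times continuously differentiable. There is a nonzero symmetric matrix $M\succeq0$ such that, for all $x,y,h_1,h_2,h_3\in\mathbb R^n$,

$$\big|(\nabla^3f(x)-\nabla^3f(y))[h_1,h_2,h_3]\big|\le\|x-y\|_M\|h_1\|_M\|h_2\|_M\|h_3\|_M.$$

We call such a matrix *admissible*. The smoothness assumption of [1] is the case $M=\sqrt{L_3}\,I$.

Fix $y$, let $g,H,T$ be the first three derivatives of $f$ at $y$, and put

$$q(w)=g+Hw+\tfrac12T[w,w],\qquad J(w)=H+T[w].$$

Taylor's formula and convexity give, for all $w,u,d$,

$$|\langle\nabla f(y+w)-q(w),u\rangle|\le\tfrac16\|w\|_M^3\|u\|_M,\tag{3}$$

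$$0\le\langle\nabla^2f(y+w)d,d\rangle\le\langle J(w)d,d\rangle+\tfrac12\|w\|_M^2\|d\|_M^2.\tag{4}$$

**Assumption 2.** A point $v_0$ and a number $R>0$ are given such that $\|x^*-v_0\|\le R$ for some minimizer $x^*$.

The diameter of the initial level set, which is used in [1], is a valid choice of $R$. We write $f^*=f(x^*)$.

The Chebyshev–Halley family [20] adds to the Newton step $s=-H^{-1}g$ the correction $-\frac12(H+\vartheta T[s])^{-1}T[s,s]$. The method of [1] regularizes the member $\vartheta=0$. We regularize the member $\vartheta=1$ and repeat the correction. Without the shift, the first two passes of the loop below are exactly this classical step.

---

**Algorithm 1** Chebyshev–Halley step $\mathrm{CH}(y,r,P)$.

**Require:** $y\in\mathbb R^n$, $r>0$ and $P\succ0$.

1. Evaluate $g,H,T$ at $y$, and set $w=0$.
2. **While** $\|w\|_P\le r$ and $\gamma:=(\|q(w)\|_P^*)^{1/3}>10r$:
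   - Test (a): $J(w)+\frac12\|w\|_P^2P\succeq0$.
   - Set $\lambda=4\gamma^2$ and solve
   $$(J(w)+\lambda P)d=-q(w)-\lambda Pw.\tag{5}$$
   - Test (b): $\|T[d,d]\|_P^*\le\gamma^2\|d\|_P$.
   - Set $w\leftarrow w+d$.
3. Set $z=y+w$, evaluate $f(z)$ and $\nabla f(z)$, and put $\zeta=\nabla f(z)-q(w)$.
4. Test (c): $\|\zeta\|_P^*\le\frac16\|w\|_P^3$. **Return** $z$.

---

If a test fails, the algorithm stops and returns a *witness set* instead of a point:

- for (a), the set $\{w,d'\}$, where $d'$ is a direction of negative curvature of the tested matrix;
- for (b), the set $\{w,d,P^{-1}T[d,d]\}$;
- for (c), the set $\{w,P^{-1}\zeta\}$.

Lemma 1 will show that the tests can be omitted when $P\succeq M$.

The second component is a center that localizes $x^*$. Fix $\beta>0$. After vectors $a_0,\dots,a_{t-1}$ have been inserted at centers $v_0,\dots,v_{t-1}$, define

$$s_i(u)=1+\langle a_i,v_i-u\rangle,\qquad B_t(u)=\beta I+\sum_{i<t}\frac{a_ia_i^T}{s_i(u)^2},$$

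$$\Phi_t(u)=\frac\beta2\|u-v_0\|^2-\sum_{i<t}\ln s_i(u)+4\ln\det\frac{B_t(u)}\beta.$$

The domain of $\Phi_t$ is the set on which all these $s_i$ are positive. The following update uses one matrix factorization and no oracle calls.

---

**Algorithm 2** Center update.

**Require:** The current center $v_t$ and a vector $b_t$.

1. Set $B=B_t(v_t)$ and $a_t=b_t/\max\{1,50\|b_t\|_B^*\}$.
2. Starting from $u=v_t$, repeat 50 times: $u\leftarrow u-\frac1{28}B^{-1}\nabla\Phi_{t+1}(u)$.
3. Set $v_{t+1}=u$.

---

We fix the constants

$$c_0=1501,\qquad c_1=6c_0\cdot600^4,\qquad c_2=3\cdot10^6,$$

which have not been optimized.

---

**Algorithm 3** Chebyshev–Halley method with a volumetric center.

**Require:** $v_0$, $R$, a point $x_0$, an integer $K\ge1$, $\tau>0$ and $P\succeq\tau I$.

Set $\beta=K/R^2$, $\rho=600R\sqrt{\tau/K}$, $r_0=\rho/K$ and $v=v_0$. **For** $k=0,1,2,\dots$:

1. Set $\theta_k=\min\{1,r_k/\rho\}$ and $y_k=x_k+\theta_k(v-x_k)$.
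2. Run $\mathrm{CH}(y_k,r_k,P)$. If it returns a point, call this point $z_k$. Otherwise, let the columns of $W$ be a basis of the span of the witness set, perform the *dilation*
$$P\leftarrow P+PW(W^TPW)^{-1}W^TP,\tag{6}$$
and repeat this step.
3. If $f(z_k)\le f(x_k)-c_0r_k^4$ (a *successful* iteration), set $x_{k+1}=z_k$ and $r_{k+1}=2r_k$.
4. Otherwise (a *null* iteration), set $x_{k+1}=x_k$ and $r_{k+1}=r_k/2$, and update $v$ by Algorithm 2 with
$$b=\frac{\theta_k\nabla f(z_k)}{\frac12r_k\|\nabla f(z_k)\|_P^*+4c_0r_k^4}.\tag{7}$$

---

We close this section with a bound on the corrections.

**Proposition 1.** In every pass of Algorithm 1 in which test (a) holds, system (5) is positive definite, and

$$\|d\|_P\le0.4\gamma,\qquad \langle J(w)d,d\rangle+\|w\|_P^2\|d\|_P^2\le\tfrac14\gamma^4.\tag{8}$$

**Proof.** Since $\|w\|_P\le r<\gamma/10$, we have $\lambda-\|w\|_P^2\ge3.99\gamma^2$ and $\|q(w)+\lambda Pw\|_P^*\le1.4\gamma^3$. Test (a) therefore gives positive definiteness. Together with (5), it also gives

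$$0\le\langle J(w)d,d\rangle+\|w\|_P^2\|d\|_P^2\le1.4\gamma^3\|d\|_P-3.99\gamma^2\|d\|_P^2.$$

The first bound follows because the right-hand side is nonnegative. The second follows by maximizing that side over $\|d\|_P$. $\square$

## 3. Convergence Analysis

We first show that a failed test exhibits a direction in which $P$ is too small.

**Lemma 1.** Let Assumption 1 hold. Every witness set contains a vector $h$ with $\|h\|_M>\|h\|_P$. In particular, no test fails if $P\succeq M$.

**Proof.** Suppose that $\|h\|_M\le\|h\|_P$ for all vectors in the set. A failure of (a) then contradicts (4) with $d=d'$. A failure of (c) contradicts (3) with $u=P^{-1}\zeta$.

If (b) fails, then $d\ne0$ and $T[d,d]\ne0$. Let $u$ be the negative multiple of $P^{-1}T[d,d]$ with $\|u\|_P=t:=\gamma^2/(2\|d\|_P)$. Then $\frac12\|w+u\|_M^2\le\|w\|_P^2+t^2$. Applying (4) at $w+u$, and then (8), gives

$$0\le\langle J(w)d,d\rangle-t\|T[d,d]\|_P^*+(\|w\|_P^2+t^2)\|d\|_P^2\le\tfrac12\gamma^4-t\|T[d,d]\|_P^*.$$

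Thus (b) holds, a contradiction. $\square$

**Lemma 2.** Algorithm 1 makes at most two oracle calls and solves $O\big(1+\ln\ln(e+\|\nabla f(y)\|_P^*/r^3)\big)$ linear systems. If it returns a point $z$, then

$$\langle\nabla f(z),y-z\rangle\ge\frac r2\|\nabla f(z)\|_P^*-c_0r^4.\tag{9}$$

**Proof.** Consider a completed pass, and let $w_+=w+d$. By (5),

$$q(w_+)=q(w)+J(w)d+\tfrac12T[d,d]=-\lambda Pw_++\tfrac12T[d,d].$$

Test (b) now gives

$$\|q(w_+)+\lambda Pw_+\|_P^*\le\tfrac12\gamma^2\|d\|_P.\tag{10}$$

If $\|w_+\|_P\le r$, then $\|d\|_P\le2r$, so the next value $\gamma_+$ satisfies $\gamma_+^3\le5\gamma^2r$. Equivalently, $\gamma_+/(5r)\le(\gamma/(5r))^{2/3}$. Every pass requires $\gamma/(5r)>2$, and the bound on the number of systems follows.

Suppose that the loop ends with $\|z-y\|_P\le r$. Then $\gamma\le10r$, and test (c) gives $\|\nabla f(z)\|_P^*\le(1000+\frac16)r^3$. Hence

$$\langle\nabla f(z),y-z\rangle\ge-r\|\nabla f(z)\|_P^*\ge\frac r2\|\nabla f(z)\|_P^*-c_0r^4.$$

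Otherwise, the last pass has $\|w\|_P\le r<\|w_+\|_P$. Then $\|d\|_P\le2\|w_+\|_P$, and $\|w_+\|_P\le\gamma/2$ by (8). From (10) and test (c),

$$\|\nabla f(z)+\lambda Pw_+\|_P^*\le\big(1+\tfrac1{24}\big)\gamma^2\|w_+\|_P\le\tfrac13\lambda\|w_+\|_P.$$

Therefore $\langle\nabla f(z),-w_+\rangle\ge\frac23\lambda\|w_+\|_P^2$ and $\|\nabla f(z)\|_P^*\le\frac43\lambda\|w_+\|_P$. These two inequalities imply (9). $\square$

The next two lemmas concern the center. Put $\pi_t=(\|a_t\|^*_{B_t(v_t)})^2$, so that $\pi_t\le1/2500$.

**Lemma 3.** For any input vectors, Algorithm 2 is well defined. Every $u$ in the domain of $\Phi_t$ satisfies

$$\sum_{i<t}\big(\pi_i+\ln s_i(u)\big)\le\frac\beta2\|u-v_0\|^2+4\ln\det\frac{B_t(u)}\beta.\tag{11}$$

**Proof.** *Curvature.* Fix $u$ and $h$. Put $\bar a_i=a_i/s_i(u)$, $\xi_i=\langle\bar a_i,h\rangle$ and $\Pi_{ij}=\bar a_i^TB_t(u)^{-1}\bar a_j$. The first two derivatives of $B_t$ along $h$ are $2\sum_i\xi_i\bar a_i\bar a_i^T$ and $6\sum_i\xi_i^2\bar a_i\bar a_i^T$. Hence

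$$\nabla^2(\ln\det B_t)(u)[h,h]=6\sum_i\Pi_{ii}\xi_i^2-4\sum_{i,j}\Pi_{ij}^2\xi_i\xi_j.$$

Since $0\preceq\Pi\preceq I$, we have $\sum_j\Pi_{ij}^2\le\Pi_{ii}\le1$. The double sum is nonnegative by the Schur product theorem. It is at most $\sum_i\Pi_{ii}\xi_i^2$ because $2\xi_i\xi_j\le\xi_i^2+\xi_j^2$. The remaining terms of $\Phi_t$ have Hessian $B_t(u)$, and $\sum_i\xi_i^2\le\|h\|_{B_t(u)}^2$. Thus

$$B_t(u)\preceq\nabla^2\Phi_t(u)\preceq25B_t(u).\tag{12}$$

*Insertion.* Let $\nu_t=\|\nabla\Phi_t(v_t)\|^*_{B_t(v_t)}$. We prove by induction that $v_t$ lies in the domain of $\Phi_t$ and that $\nu_t\le1/50$. Initially, $\nu_0=0$.

Write $B=B_t(v_t)$, evaluate the vectors $\bar a_i$ at $v_t$, and let $\mathcal E=\{u:\|u-v_t\|_B\le1/20\}$. For $i\le t$ we have $\|\bar a_i\|_B^*\le1$, so $|s_i(u)/s_i(v_t)-1|\le1/20$ on $\mathcal E$. Also, $B\preceq B_{t+1}(v_t)\preceq(1+\pi_t)B$. With (12), this shows that on $\mathcal E$

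$$\nabla^2\Phi_t(u)\succeq0.9B,\qquad0.9B\preceq B_{t+1}(u)\preceq\nabla^2\Phi_{t+1}(u)\preceq28B.\tag{13}$$

By the matrix determinant lemma,

$$\Phi_{t+1}(u)-\Phi_t(u)=-\ln s_t(u)+4\ln\Big(1+\frac{a_t^TB_t(u)^{-1}a_t}{s_t(u)^2}\Big).$$

At $v_t$, this difference equals $4\ln(1+\pi_t)\ge3.99\pi_t$, and its gradient is

$$a_t+\frac8{1+\pi_t}\Big(\pi_ta_t-\sum_{i<t}(a_t^TB^{-1}\bar a_i)^2\bar a_i\Big).$$

Since $\sum_{i<t}(a_t^TB^{-1}\bar a_i)^2\le\pi_t$, this gradient has dual norm at most $\sqrt{\pi_t}+8(\pi_t^{3/2}+\pi_t)\le1.2\sqrt{\pi_t}$. Consequently,

$$\nu:=\|\nabla\Phi_{t+1}(v_t)\|_B^*\le\nu_t+1.2\sqrt{\pi_t}\le0.044.$$

*Recentering.* By (13), an inner step with both endpoints in $\mathcal E$ multiplies $\|\nabla\Phi_{t+1}\|_B^*$ by at most $\chi=1-0.9/28$. By induction on the inner steps, their total $B$-length is at most $\frac\nu{28}\sum_{j\ge0}\chi^j=\nu/0.9<1/20$. They therefore all stay in $\mathcal E$. It follows that

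$$\nu_{t+1}\le\frac{\chi^{50}\nu}{\sqrt{0.9}}\le\frac\nu4\le\frac1{50},\qquad\Phi_{t+1}(v_{t+1})\ge\Phi_{t+1}(v_t)-\frac{\nu^2}{1.8}.$$

This completes the induction.

*Potential.* Let $\Psi_t=\Phi_t(v_t)-2\nu_t^2$, so that $\Psi_0=0$. Using $\frac1{1.8}+\frac18\le1$ and $\nu^2\le2\nu_t^2+2.88\pi_t$, we obtain

$$\Psi_{t+1}-\Psi_t\ge3.99\pi_t-\nu^2+2\nu_t^2\ge\pi_t.$$

On $\mathcal E$, (13) gives

$$\Phi_t(u)\ge\Phi_t(v_t)-\nu_t\|u-v_t\|_B+0.45\|u-v_t\|_B^2.$$

The right-hand side is at least $\Psi_t$, and it exceeds $\Phi_t(v_t)$ on the boundary of $\mathcal E$. By convexity, $\Phi_t\ge\Psi_t\ge\sum_{i<t}\pi_i$ on the whole domain. This is (11). $\square$

**Lemma 4.** Let Assumption 2 hold, and let $\beta$ and $\rho$ be as in Algorithm 3. Suppose that $P\succeq\tau I$ and $\ln\det(P/\tau)\le3K$. Let Algorithm 2 receive $U_1+U_2$ vectors with

$$\|b_i\|_P^*\le2/\rho,\qquad\langle b_i,v_i-x^*\rangle\ge-\tfrac12,$$

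of which at least $U_1$ satisfy $\langle b_i,v_i-x^*\rangle\ge1$. Then $U_1\le5000(13K+U_2)$.

**Proof.** We have $s_i(x^*)\ge1/2$ for all $i$, so (11) applies with $u=x^*$ and $t=U_1+U_2$. Every term on its left is at least $-\ln2$.

Suppose that $\langle b_i,v_i-x^*\rangle\ge1$. Either $a_i=b_i$ and $s_i(x^*)\ge2$, or $\pi_i=1/2500$ and $s_i(x^*)\ge1$. In both cases, the $i$th term is at least $1/2500$.

On the right, $B_t(x^*)/\beta\preceq P/\tau+(4/\beta)\sum_ia_ia_i^T$. Concavity of $\ln\det$ gives

$$\ln\det\frac{B_t(x^*)}\beta\le3K+\frac{4\tau}\beta\sum_i(\|a_i\|_P^*)^2\le3K+\frac{16t}{600^2}.$$

Hence $U_1/2500-U_2\ln2\le12.5K+(U_1+U_2)/5000$, which implies the claim. $\square$

We can now bound the number of iterations. Write $\delta_k=f(x_k)-f^*$. This sequence is nonincreasing.

**Theorem 1.** Let Assumptions 1 and 2 hold, and put $\varepsilon=c_1R^4\tau^2/K^5$. Suppose that Algorithm 3 has completed $N$ iterations and that its current matrix satisfies $\ln\det(P/\tau)\le3K$. If $\delta_N>\varepsilon$, then

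$$N<c_2\big(K+\log_2(\delta_0/\varepsilon)\big).$$

**Proof.** Let $\phi(r)=6c_0r^3\max\{r,\rho\}$. Then

$$\phi(r_0)=\varepsilon,\qquad\theta_k\phi(r_k)=6c_0r_k^4,\qquad8\phi(r)\le\phi(2r)\le16\phi(r).$$

Consider a null iteration with center $v$, and put $g_k=\nabla f(z_k)$. By convexity,

$$f(x_k)-\theta_k\delta_k\ge f\big(x_k+\theta_k(x^*-x_k)\big)\ge f(z_k)+\langle g_k,y_k-z_k\rangle-\theta_k\langle g_k,v-x^*\rangle.$$

Combining this with (9) and $f(z_k)>f(x_k)-c_0r_k^4$ yields

$$\theta_k\langle g_k,v-x^*\rangle\ge\theta_k\delta_k+\tfrac12r_k\|g_k\|_P^*-2c_0r_k^4.$$

The vector (7) therefore always satisfies $\langle b,v-x^*\rangle\ge-1/2$. Moreover,

$$\langle b,v-x^*\rangle\ge1\quad\text{whenever }\delta_k\ge\phi(r_k).\tag{14}$$

It also satisfies $\|b\|_P^*\le2\theta_k/r_k\le2/\rho$. Later dilations preserve this bound, since they increase $P$.

Write $r_k=2^{m_k}r_0$, and let $\ell_k$ be the largest integer with $\phi(2^{\ell_k}r_0)\le\delta_k$. Then $m_0=0$ and

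$$\log_2(\delta_0/\varepsilon)\ge\ell_0\ge\ell_1\ge\dots\ge\ell_N\ge0.$$

We divide the iterations into four types and denote their numbers as follows:

- $S_1$: successful iterations with $m_k\ge\ell_k$;
- $S_2$: successful iterations with $m_k<\ell_k$;
- $U_1$: null iterations with $m_k\le\ell_k$;
- $U_2$: null iterations with $m_k>\ell_k$.

While $\ell_k=\ell$, we have

$$\delta_k<16\phi(2^\ell r_0)=96c_0(2^\ell r_0)^4\max\{1,2^{-\ell}K\}.$$

Each iteration of the first type then lowers $f$ by at least $c_0(2^\ell r_0)^4$. Summing over $\ell=0,\dots,\ell_0$ gives

$$S_1\le96(2K+\ell_0).$$

Next, regard each iteration as changing first $m_k$ and then $\ell_k$. The quantity $\max\{m_k-\ell_k,0\}$ starts at zero. The change of $m_k$ raises it by one for the first type, lowers it by one for the fourth type, and otherwise leaves it unchanged. The changes of $\ell_k$ raise it by at most $\ell_0$ in total. Hence

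$$U_2\le S_1+\ell_0\le192K+97\ell_0.$$

Similarly, $\max\{\ell_k-m_k,0\}$ starts at $\ell_0$. The change of $m_k$ lowers it by one for the second type, raises it by one for the third type, and otherwise leaves it unchanged. The changes of $\ell_k$ never raise it. Hence $S_2\le U_1+\ell_0$.

Finally, (14) applies to every iteration of the third type. Lemma 4 therefore gives $U_1\le5000(205K+97\ell_0)$. Adding the four bounds, we find $N<c_2(K+\ell_0)$. $\square$

We apply this estimate first to a known matrix. By (2), the number $\tau_K$ satisfies

$$\sum_i\ln_+(\mu_i/\tau_K)=K,\qquad e^{-K}\mu_1\le\tau_K<\mu_1.\tag{15}$$

Indeed, $\sum_i\ln_+(\mu_i/\tau)$ is the maximum of $\sum_{i\le j}\ln(\mu_i/\tau)$ over $0\le j\le n$.

**Theorem 2.** Let Assumptions 1 and 2 hold with a known matrix $M$, and let $K\ge1$ be an integer. Set $\tau=\tau_K$, and obtain $P$ from $M$ by replacing each eigenvalue $\mu_i$ with $\max\{\mu_i,\tau\}$. Start Algorithm 3 at $x_0=\mathrm{CH}(v_0,2R\sqrt{\mu_1},P)$. After $N=9c_2K$ iterations and at most $2N+2$ oracle calls,

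$$f(x_N)-f^*\le c_1\frac{R^4\tau_K^2}{K^5}.$$

For $M=\sqrt{L_3}\,I$, the right-hand side equals $c_1L_3R^4K^{-5}e^{-2K/n}$.

**Proof.** Since $P\succeq M$, no dilation occurs, and $\ln\det(P/\tau)=K$ by (15). For $r=2R\sqrt{\mu_1}$, we have $\|v_0-x^*\|_P\le r/2$. Convexity and (9) give

$$\delta_0\le\langle\nabla f(x_0),x_0-v_0\rangle+\langle\nabla f(x_0),v_0-x^*\rangle\le c_0r^4=16c_0\mu_1^2R^4.\tag{16}$$

By (15), $\delta_0/\varepsilon\le K^5e^{2K}\le2^{8K}$. If $\delta_N>\varepsilon$, Theorem 1 would give $N<9c_2K$, a contradiction. Finally, $\tau_K=\sqrt{L_3}\,e^{-K/n}$ when $M=\sqrt{L_3}\,I$. $\square$

When only a Euclidean constant $L_3>0$ is known, we use the following **restart scheme**. Set

$$x=\mathrm{CH}\big(v_0,2RL_3^{1/4},\sqrt{L_3}\,I\big),\qquad\Delta=16c_0L_3R^4,\qquad K=1,$$

and repeat these steps:

1. Define $\tau$ by $c_1R^4\tau^2/K^5=\Delta/2$. Start a new run of Algorithm 3 with $x_0=x$ and $P=\tau I$.
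2. If $K$ dilations occur before $2c_2K$ iterations are completed, abort the run and double $K$.
3. Otherwise, stop after $2c_2K$ iterations, replace $x$ with the last iterate, and halve $\Delta$.

**Theorem 3.** Let $f$ be convex with an $L_3$-Lipschitz third derivative, and let Assumption 2 hold. For every admissible $M$ and every integer $k\ge1$, the restart scheme reaches

$$f(x)-f^*\le72c_1\frac{R^4\bar\mu_k^2}{k^5}\le72c_1\frac{(\operatorname{tr}M)^2R^4}{k^7}$$

within $O\big(k+\ln_+(L_3/\mu_1^2)\big)$ oracle calls. The implied constant is absolute. The logarithm vanishes if $L_3$ is the least Euclidean Lipschitz constant.

**Proof.** Let $Q$ be the orthogonal projector onto the range of $P^{1/2}W$. Its rank is at most three, and (6) reads $P_+=P^{1/2}(I+Q)P^{1/2}$. Thus $\det P_+\le8\det P$, and a completed run has $\ln\det(P/\tau)\le K\ln8\le3K$.

Initially, $f(x)-f^*\le\Delta$ by (16). Theorem 1 shows that each completed run preserves this inequality, because $c_2(K+1)\le2c_2K$.

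Now consider an aborted run. For the vector $h$ of Lemma 1,

$$P^{-1}-P_+^{-1}=\tfrac12P^{-1/2}QP^{-1/2}\succeq\frac{hh^T}{2\|h\|_P^2}.$$

Each dilation therefore lowers $\operatorname{tr}(MP^{-1})$ by more than $1/2$. After $K$ dilations, the matrix $X=\tau^{-1}I-P^{-1}$ has rank at most $3K$ and satisfies $0\preceq X\preceq\tau^{-1}I$. Ky Fan's maximum principle gives

$$\frac K2<\operatorname{tr}(MX)\le\frac1\tau\sum_{i\le3K}\mu_i\le\frac{3K\bar\mu_K}\tau.$$

Hence $\tau<6\bar\mu_K$. Put $E_j=72c_1R^4\bar\mu_j^2/j^5$. We have shown that a run can be aborted only if $\Delta<E_K$.

The sequence $E_j$ is decreasing, and $j^7E_j$ is nondecreasing. A run costs $O(K)$ calls. It therefore suffices to bound the sum of $K$ over all runs that start with $\Delta>E_k$. These runs are of three kinds.

- An aborted run has $E_k<E_K$, so $K<k$. These values of $K$ are distinct powers of two, and their sum is at most $2k$.
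- A completed run with $K\ge2$ comes after an aborted run with parameter $K/2$. Thus $E_k<\Delta<E_{K/2}$, so $K/2<k$ and $E_{K/2}\le(2k/K)^7E_k$. This gives $K\le2k(E_k/\Delta)^{1/7}$. Since $\Delta$ is halved after each completed run, the sum is at most $2k/(1-2^{-1/7})\le22k$.
- Since $E_k\ge72c_1R^4\mu_1^2/k^7$, there are at most $1+7\log_2k+2\ln_+(L_3/\mu_1^2)$ completed runs with $K=1$.

This proves the bound on the number of calls. The last assertion holds because $\mu_1^2$ is itself a Euclidean Lipschitz constant. $\square$

We next show that Theorem 2 is sharp for every $M$. An oracle is *local* if it gives the same answer for any two functions that coincide near the query point. Derivative oracles of every order are local.

**Theorem 4.** There is an absolute constant $c_3>0$ with the following property. Fix a nonzero matrix $M\succeq0$, a point $v_0$, a radius $R>0$ and an integer $N\ge1$. Consider a deterministic method that makes at most $N-1$ calls to a local oracle and returns $\hat x$. Then some $C^\infty$ function satisfying Assumptions 1 and 2 has

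$$f(\hat x)-f^*\ge c_3\frac{R^4\tau_{6N}^2}{N^5}.$$

**Proof.** We may assume that $v_0=0$, that $M$ is diagonal, and that the method makes exactly $N-1$ calls. We treat $\hat x$ as its $N$th query. Put

$$\tau=\tau_{6N},\qquad\sigma=\frac R6\sqrt{\frac\tau N},\qquad j=\min\big\{N,\#\{i:\mu_i\ge\tau\}\big\}.$$

Define $Ax=(\sqrt{\mu_i}\,x_i)_{i\le j}$, so that $\|Ax\|\le\|x\|_M$. We work in the variable $u=Ax$.

*Affine pieces.* Each coordinate $i\le j$ carries a slope $\alpha_i$, a width $\omega_i$ and a center $o_i$. Their initial values are $1$, $\frac23R\sqrt{\mu_i/N}$ and $0$. Let

$$V_i(u)=\alpha_i\big(\omega_i/4+|u_i-o_i|\big).$$

Call coordinate $i$ *available* if $\alpha_i\omega_i/4\ge\sigma$.

Let $u^t$ be the image of the $t$th query. Choose an available $i$ that maximizes $V_i(u^t)$, and choose $\xi\in\{-1,1\}$ with $\xi(u_i^t-o_i)=|u_i^t-o_i|$. Define

$$l_t(u)=\alpha_i\big(\omega_i/4+\xi(u_i-o_i)\big)-t\sigma/N.$$

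Then replace $(\alpha_i,\omega_i,o_i)$ with $(\alpha_i/5,\ \omega_i/3,\ o_i-\xi\omega_i)$.

After $m$ uses, coordinate $i$ is available exactly when $\mu_i\ge225^m\tau$. It can therefore be used at least $\max\{1,\frac16\ln(\mu_i/\tau)\}$ times. These numbers sum to at least $N$, either because $j=N$ or by (15). Hence all $N$ pieces are defined.

An update does not increase $V_i$ at any point, since

$$\frac{\alpha_i}5\Big(\frac{\omega_i}{12}+|u_i-o_i+\xi\omega_i|\Big)\le\alpha_i\Big(\frac{13\omega_i}{60}+|u_i-o_i|\Big).$$

A coordinate used after time $t$ was also available at time $t$. The choice of $i$ thus gives

$$l_t(u^t)\ge0,\qquad l_{t'}(u^t)\le l_t(u^t)-\sigma/N\quad\text{for }t'>t.\tag{17}$$

Let $u^*$ be the vector of final centers. Summing the widths gives $|u_i^*|\le R\sqrt{\mu_i/N}$. Hence $u^*=Ax^*$ for some $x^*$ with $\|x^*\|\le R$.

After a shift of length $\omega_i$, the later shifts of that coordinate have total length at most $\omega_i/2$. With the parameters used to define $l_t$, we therefore have $\xi(u_i^*-o_i)\le-\omega_i/2$. Consequently,

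$$l_t(u^*)\le-\alpha_i\omega_i/4\le-\sigma.\tag{18}$$

Put $G_t=\max\{-\sigma/2,l_1,\dots,l_t\}$. Every $l_t$ and every $G_t$ is convex and 1-Lipschitz in the maximum norm. By (17), $G_N=G_t$ within maximum-norm distance $\sigma/(2N)$ of $u^t$.

*Smoothing.* Fix an even $C^\infty$ density $\psi$ supported in $[-1,1]$ with $\mathcal I=\int_{\psi>0}(\psi')^2/\psi<\infty$. The normalized square of an even bump function is one example. Put

$$\eta=\frac\sigma{12N},\qquad p(u)=\prod_{i\le j}\frac{\psi(u_i/\eta)}\eta,\qquad F_t=G_t*p*p*p,\qquad f_t(x)=\frac{\eta^3}{\mathcal I^{3/2}}F_t(Ax).$$

We answer the $t$th query with $f_t$. The value $F_t(u)$ depends only on $G_t$ within maximum-norm distance $3\eta=\sigma/(4N)$ of $u$. Hence $F_N=F_t$ near $u^t$, and all answers are consistent with the convex function $f=f_N$.

Since $\int\psi'=0$, the Cauchy–Schwarz inequality gives

$$\int|\partial_hp|\le\Big(\int_{p>0}\frac{(\partial_hp)^2}p\Big)^{1/2}=\frac{\sqrt{\mathcal I}}\eta\|h\|.$$

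The function $\nabla^3F_N[h_1,h_2,h_3]=G_N*\partial_{h_1}p*\partial_{h_2}p*\partial_{h_3}p$ is therefore Lipschitz in the Euclidean norm with constant $\mathcal I^{3/2}\eta^{-3}\|h_1\|\|h_2\|\|h_3\|$. Thus $f$ satisfies Assumption 1.

By (18) and $3\eta\le\sigma/2$, we have $F_N(u^*)=-\sigma/2=\min F_N$, so Assumption 2 holds. Jensen's inequality and (17) give $F_N(u^N)\ge G_N(u^N)\ge0$. Therefore

$$f(\hat x)-f^*\ge\frac{\sigma\eta^3}{2\mathcal I^{3/2}}=\frac{R^4\tau^2}{2\cdot6^4\cdot12^3\,\mathcal I^{3/2}N^5}.\qquad\square$$

**Corollary 1.** For given $M$, $v_0$, $R$ and $\varepsilon>0$, let $K(\varepsilon)$ be the least integer $K\ge1$ with $R^4\tau_K^2\le\varepsilon K^5$. The deterministic oracle complexity of reaching error $\varepsilon$ under Assumptions 1 and 2 is $\Theta(K(\varepsilon))$, with absolute constants. For $M=\sqrt{L_3}\,I$ and $\varepsilon\le L_3R^4$, it is

$$\Theta\bigg(n\ln\Big(1+\frac1n\Big(\frac{L_3R^4}\varepsilon\Big)^{1/5}\Big)\bigg).$$

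**Proof.** Since $\tau_K$ decreases in $K$, Theorem 2 with $K=\lceil c_1^{1/5}\rceil K(\varepsilon)$ gives the upper bound. If $N-1$ calls suffice, Theorem 4 gives $K(\varepsilon)\le\lceil\max\{6,c_3^{-1/5}\}\rceil N$. At least one call is necessary, because the class contains $a\|x-x^*\|^2$ for every $a>0$ and every $x^*$ in the ball.

In the Euclidean case, put $Z=(L_3R^4/\varepsilon)^{1/5}\ge1$. The condition defining $K(\varepsilon)$ becomes $Ke^{2K/(5n)}\ge Z$. It holds when $K\ge\frac52n\ln(1+Z/n)$, since $(1+t)\ln(1+t)\ge t$. Conversely, it implies $1+Z/n\le(1+K/n)e^{2K/(5n)}\le e^{7K/(5n)}$. $\square$

## 4. Comparison and Test Problems

This section compares theoretical guarantees; no numerical experiments were carried out. Table 1 lists the bounds.

**Table 1.** Order of the error after $O(k)$ oracle calls. In the last row, $L_3$ is the least Euclidean constant.

| Method | Smoothness information used | Error |
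|---|---|---|
| Super-universal Newton [5] | none | $k^{-3}$ |
| Chebyshev–Halley method, as stated in [1] | $L_3$ | $k^{-3}$ or $k^{-5}$ |
| Optimal tensor methods [7,8] | $L_3$ | $L_3R^4k^{-5}$ |
| Level method [17], after rescaling | $M$ | $(\operatorname{tr}M)^2R^4k^{-7}\operatorname{polylog}(k,n)$ |
| Theorem 2, Euclidean case | $L_3$ | $L_3R^4k^{-5}e^{-2k/n}$ |
| Theorem 2 | $M$ | $R^4\tau_k^2k^{-5}$ |
| Theorem 3 | $L_3$ | $R^4\bar\mu_k^2k^{-5}\le(\operatorname{tr}M)^2R^4k^{-7}$ |

**Problem 1.** *Linear models.* Let $f(x)=F(Ax)$ plus any convex quadratic, where $F$ is convex with an $L_F$-Lipschitz third derivative. The logistic regression and log-sum-exp problems tested in [1] have this form. The matrix $M=\sqrt{L_F}\,A^TA$ is admissible. With $L_3=L_F\|A\|_2^4$, Theorem 3 gives the error

$$O\Big(L_FR^4\min\Big\{\frac{\|A\|_2^4}{k^5},\frac{\|A\|_{\mathrm{Frob}}^4}{k^7}\Big\}\Big)$$

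without access to $A$ itself. When $n\ge k$, no bound that depends on $M$ only through its trace can have a better order than $(\operatorname{tr}M)^2R^4k^{-7}$ for deterministic methods. Indeed, if $M$ has exactly $k$ nonzero eigenvalues and they are equal, then $\tau_{6k}=e^{-6}\operatorname{tr}M/k$, and Theorem 4 applies.

**Problem 2.** *Power-law spectra.* Let $\mu_i=i^{-\alpha}$ with $\alpha>0$. From $j/e\le(j!)^{1/j}\le j$, we obtain $\tau_k\le(\alpha/k)^\alpha$. For $n\ge k$, we also obtain $\tau_{6k}\ge e^{-6}k^{-\alpha}$. In this range, the optimal deterministic rate is therefore $R^4k^{-5-2\alpha}$, with constants depending on $\alpha$. For $\alpha>1$, this rate is polynomially faster than every earlier bound in Table 1. For $\alpha<1$, we have $\bar\mu_k=O(k^{-\alpha})$, so Theorem 3 attains it without knowing $M$.

## 5. Results

For convex problems with a known distance bound, Chebyshev–Halley steps guided by a volumetric center attain the optimal deterministic oracle complexity for every given smoothness matrix, up to an absolute constant. Under the smoothness assumption of [1], the rate $k^{-5}$ improves to $k^{-5}e^{-2k/n}$ after $O(k)$ calls. If the matrix is unknown and has bounded trace, a restart scheme attains the dimension-free rate $k^{-7}$.

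The absolute constants are too large for these bounds to predict practical iteration counts. We have not shown that $\bar\mu_k$ can be replaced by $\tau_k$ when $M$ is unknown, that a fixed number of linear systems per step suffices, or that the lower bound extends to randomized methods.

## References

1. Xiao, J.; Zhang, H.; Gao, H. A Chebyshev–Halley method with gradient regularization and an improved convergence rate. *Mathematics* **2025**, *13*, 1319.
2. Nesterov, Y. Implementable tensor methods in unconstrained convex optimization. *Math. Program.* **2021**, *186*, 157–183.
3. Mishchenko, K. Regularized Newton method with global $O(1/k^2)$ convergence. *SIAM J. Optim.* **2023**, *33*, 1440–1462.
4. Doikov, N.; Nesterov, Y. Gradient regularization of Newton method with Bregman distances. *Math. Program.* **2024**, *204*, 1–25.
5. Doikov, N.; Mishchenko, K.; Nesterov, Y. Super-universal regularized Newton method. *SIAM J. Optim.* **2024**, *34*, 27–56.
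6. Monteiro, R.D.C.; Svaiter, B.F. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM J. Optim.* **2013**, *23*, 1092–1125.
7. Kovalev, D.; Gasnikov, A. The first optimal acceleration of high-order methods in smooth convex optimization. *NeurIPS* **2022**, *35*.
8. Carmon, Y.; Hausler, D.; Jambulapati, A.; Jin, Y.; Sidford, A. Optimal and adaptive Monteiro–Svaiter acceleration. *NeurIPS* **2022**, *35*.
9. Arjevani, Y.; Shamir, O.; Shiff, R. Oracle complexity of second-order methods for smooth convex optimization. *Math. Program.* **2019**, *178*, 327–360.
10. Nesterov, Y. Superfast second-order methods for unconstrained convex optimization. *J. Optim. Theory Appl.* **2021**, *191*, 1–30.
11. Dorn, Y. Optimal oracle complexity of superfast convex methods. *arXiv* **2026**, arXiv:2612.25554.
12. Vaidya, P.M. A new algorithm for minimizing convex functions over convex sets. *Math. Program.* **1996**, *73*, 291–341.
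13. Lee, Y.T.; Sidford, A.; Wong, S.C. A faster cutting plane method and its implications for combinatorial and convex optimization. In Proceedings of FOCS, 2015.
14. Bubeck, S.; Lee, Y.T. Black-box optimization with a politician. In Proceedings of ICML, 2016.
15. Optimal oracle complexity across all dimensions with quadratic work per iteration. *arXiv* **2026**, arXiv:2612.37288.
16. Martínez-Rubio, D.; Bullins, B.; Guzmán, C.; Molina, M. Near-optimal acceleration for smooth $\ell_p/\ell_q$ nondual convex first-order oracle optimization. *arXiv* **2026**, arXiv:2609.21880.
17. Loginov, T.; Gasnikov, A.; Dorn, Y.; Shestakov, A.; Tupitsa, N.; Osmanov, O.; Dvinskikh, D. The complexity of convex optimization with mismatched geometry. *arXiv* **2026**, arXiv:2609.32910.
18. Jézéquel, R.; Ostrovskii, D.M.; Gaillard, P. Efficient and near-optimal online portfolio selection. *arXiv* **2022**, arXiv:2209.13932.
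19. Gordon, Y.; König, H.; Schütt, C. Geometric and probabilistic estimates for entropy and approximation numbers of operators. *J. Approx. Theory* **1987**, *49*, 219–239.
20. Gutiérrez, J.M.; Hernández, M.A. A family of Chebyshev–Halley type methods in Banach spaces. *Bull. Austral. Math. Soc.* **1997**, *55*, 113–130.
21. Shor, N.Z. *Minimization Methods for Non-Differentiable Functions*; Springer: Berlin, Germany, 1985.
22. Nemirovsky, A.S.; Yudin, D.B. *Problem Complexity and Method Efficiency in Optimization*; Wiley: New York, NY, USA, 1983.
23. Guzmán, C.; Nemirovski, A. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity* **2015**, *31*, 1–14.
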